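\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb R}\def\E{\mathbb E}\def\Prob{\mathbb P}\def\Normal{\mathcal N}
\def\x{\mathbf x}\def\h{\mathbf h}\def\f{\mathbf f}\def\g{\mathbf g}
\def\F{\mathbf F}\def\W{\mathbf W}\def\I{\mathbf I}
\def\w{\bm\omega}\def\bgamma{\bm\gamma}\def\bxi{\bm\xi}
\def\bphi{\bm\phi}\def\bpsi{\bm\psi}
\def\G{\mathcal G}\def\A{\mathcal A}
\def\beff{\beta_{\rm eff}}\def\bchi{\bar\chi}
\def\plog{\operatorname{polylog} n}\def\tr{\operatorname{tr}}

\title{A Sharp Depth Threshold for Learning\\ with Random Features under Spiked Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariance spike of size $n^\beta$, $\beta<1$, lets a shallow random feature model in dimension $n$ learn a single-index target only up to a bounded polynomial degree. We determine how far this degree can be raised by stacking more \emph{untrained} layers. For $\beta<1/2$, a model with $\mathcal O(n)$ features cannot beat the best affine predictor at any depth. For every $\beta\in(1/2,1)$, a random network of logarithmic depth with one fixed odd activation learns \emph{every} link function of a target aligned with the spike, with width and sample size proportional to $n$. The required depth is $(1-\beta+o(1))\log n/\log\chi$, where $\chi>1$ is the slope of the activation's length map. The constant is sharp: at any fixed fraction of this depth, no polynomial width and no amount of data suffice for a non-polynomial link. Below the threshold we compute the limiting generalization error, with matching upper and lower bounds. Depth adds to the spike exponent, even and odd Hermite orders appear at different rates, and input--label correlation only rescales the orders that appear.
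\end{abstract}

\section{Introduction}

A random feature model (RFM) fits a linear readout to the output of a frozen random network~\cite{RR}. On isotropic data, with width and sample size proportional to the dimension $n$, it does no better than linear regression~\cite{MM,HL}. Demir and Do\u{g}an~\cite{DD} asked how a covariance spike correlated with the label changes this. For spikes of size $n^\beta$ with $\beta<1/2$, they replace the RFM by a noisy Hermite polynomial model whose degree is set by the data.

For shallow models the learnable degree remains bounded for every $\beta<1$~\cite{GMMM,Ba}. Existing analyses suggest that further random layers only weaken the spike~\cite{WWF}. We show that they can instead remove the bound on the degree:
\begin{quote}
\emph{Below $\beta=1/2$, no depth produces a nonlinear gain. Above $\beta=1/2$, the learnable degree can grow with depth, and it diverges at an explicit multiple of $\log n$.}
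\end{quote}

\paragraph{Deep random feature regression under spiked covariance}
We use the data model of~\cite{DD}:
\begin{equation}\label{eq:data}
\x\sim\Normal(0,\I_n+\theta\bgamma\bgamma^T),\qquad
y=\sigma_*\Big(\frac{\bxi^T\x}{\sqrt{1+\theta\alpha^2}}\Big),\qquad \alpha=\bgamma^T\bxi .
\end{equation}
We insert $L$ random layers of width $k$ before the feature layer, and give the feature layer a random bias:
\begin{equation}\label{eq:net}
\h_0=\frac{\x}{\sqrt{n+\theta}},\qquad
\h_\ell=\frac{\sigma(\W_\ell\h_{\ell-1})}{\sqrt k},\qquad
\bphi(\x)=\sigma(\F\h_L+\mathbf b)\in\R^k .
\end{equation}
Only the readout is trained, by ridge regression on $m$ samples:
\[
\hat\w=\operatorname*{argmin}_{\w}\ \frac1m\sum_{i=1}^m\big(y_i-\w^T\bphi(\x_i)\big)^2+\lambda\|\w\|^2 .
\]
The generalization error and the approximation error are
\[
\G=\E_{(\x,y)}\big(y-\hat\w^T\bphi(\x)\big)^2,\qquad
\A=\min_{\w}\E_{(\x,y)}\big(y-\w^T\bphi(\x)\big)^2\le\G .
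\]
Our upper bounds concern $\G$. Our lower bounds concern $\A$, so they hold for every training rule and every sample size.

\paragraph{Why depth helps}
Let $z=\bgamma^T\x/\sqrt{1+\theta}$ be the standardized spike coordinate. Then
\[
\|\h_0\|^2-1\approx(\theta/n)(z^2-1)+\mathcal O(n^{-1/2}).
\]
For $\beta>1/2$ the length of the input therefore determines $z^2$. The signal is small, however, and a shallow model can use only its first few powers. Each random layer multiplies the deviation of the length by a constant $\chi$ that depends on the activation. If $\chi>1$, the signal becomes macroscopic after logarithmically many layers. The sign of $z$ is carried by the linear part of the activation, whose energy shrinks by a factor $\kappa<1$ per layer. These two rates determine the phase diagram.

\paragraph{Contributions}
\begin{enumerate}
\item \textbf{The phase diagram in depth, spike size and correlation.} Theorem~\ref{thm:diagram} identifies the Hermite orders learned at depth $\tau\log n$ and gives the limiting error. Ridge regression attains the error of the best possible readout.
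\item \textbf{A sharp depth threshold.} Theorem~\ref{thm:threshold} shows that linear width suffices for every link at the critical depth, while any fixed fraction of that depth requires superpolynomial width.
\item \textbf{Optimality of the exponent $1/2$.} Theorem~\ref{thm:weak} rules out a nonlinear gain for $\beta<1/2$, for arbitrary depth and arbitrary Lipschitz activations.
\end{enumerate}

\section{Related Work}

\paragraph{Shallow models on spiked data}
Ghorbani et al.~\cite{GMMM} showed, for a product of spheres, that a spike reduces the effective dimension seen by kernels and random features. In the aligned case of~\eqref{eq:data}, Ba et al.~\cite{Ba} showed that kernel ridge regression with $m\asymp n$ learns a degree-$p$ link at the threshold $\beta=1-1/p$. Our diagram reduces to these thresholds as $\tau\downarrow0$, and it moves all of them to $1/2$ at the critical depth. Cranston et al.~\cite{CWKM} found quadratic outliers for XOR data at signal-to-noise ratio of order $\sqrt n$.

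\paragraph{Deep random features}
At fixed depth, deep RFMs have been described by equivalent linear models~\cite{SCDL,BPH}, and deep ReLU kernels approximate essentially as well as shallow ones~\cite{BB}. Closest to our setting, Wang, Wu and Fan~\cite{WWF} track bounded spikes through a fixed number of random layers and show that their alignment with the signal decays. That decay corresponds to our factor $\kappa$. The length and correlation maps come from the theory of signal propagation~\cite{Poole,Schoenholz}, where an unstable length map is a defect to be avoided at initialization~\cite{RYH}. A separation between constant and logarithmic depth for \emph{trained} networks is given in~\cite{RWL}.

\paragraph{Lower bounds for fixed features}
Dimension arguments such as~\cite{KMS} compare many targets under one input distribution. For spiked inputs, Wang~\cite{Wang} obtains sharp bounds of this kind for feature spaces that know the spike. They concern the part of the target orthogonal to the spike, and so vanish in the aligned case. Our bounds also cover that case.

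\paragraph{Borrowed techniques}
The leave-one-out bound in Appendix~\ref{app:upper} follows~\cite{Zhang,MR}. The moment recursion in Appendix~\ref{app:lower} is a noisy form of Carleman linearization. Approximating averages of a low-rank kernel by a univariate polynomial, as in Appendix~\ref{app:weak}, is an idea of Razborov~\cite{Raz}.

\section{Preliminaries}

\paragraph{Notations}
$N$ is a standard normal variable, $H_j$ is the $j$-th probabilist's Hermite polynomial, and $\tilde\mu_j=\E[\sigma_*(N)H_j(N)]$. Positive constants $c,C$ do not depend on $n$. Norms and inner products of functions of $\x$ are taken in $L^2$ of the law in~\eqref{eq:data}. We write $\Pi$ for the orthogonal projection onto the span of the $k$ features, so that $\A=\|y\|^2-\|\Pi y\|^2$.

\paragraph{Suppositions}
\begin{enumerate}[label=S.\arabic* ---,leftmargin=4em]
\item $\bgamma,\bxi$ are deterministic unit vectors, and $\theta\asymp n^\beta$ with $\beta\in[0,1)$.
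\item The link $\sigma_*$ is fixed and has polynomial growth. The number $\rho_n=\alpha\sqrt{1+\theta}/\sqrt{1+\theta\alpha^2}$ satisfies $\rho_n^2\to\rho^2$.
\item The entries of $\W_1,\dots,\W_L,\F$ are standard normal, those of $\mathbf b$ are uniform on $[-1,1]$, and all are independent.
\item The activation $\sigma$ is fixed and Lipschitz, with $\E\sigma(N)^2=1$ and $\mu_1:=\E[N\sigma(N)]>0$. It solves no nontrivial homogeneous linear differential equation with constant coefficients.
\item $L/\log n\to\tau\in[0,\infty)$.
\item $\lambda\to\infty$ and $\lambda=n^{o(1)}$; for example, $\lambda=\log n$.
\end{enumerate}

\paragraph{Discussion of Assumptions}
With $L=0$ and $\mathbf b=0$, the model~\eqref{eq:net} is that of~\cite{DD}, including the normalization by $n+\theta$. Without the bias, an odd activation would produce only odd features. The last condition in S.4 excludes only exponential polynomials, such as $x$ and $\sin x$. S.6 prevents the readout from overfitting the part of the label that it cannot represent.

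\paragraph{The two rates}
The length map of $\sigma$ is $V(q)=\E\sigma(\sqrt qN)^2$. Define
\[
\chi=V'(1),\qquad \bchi=\max(\chi,1),\qquad \kappa=\mu_1^2\in(0,1),\qquad
\delta=\frac{1+\theta}{n+\theta},\qquad \epsilon=\delta\bchi^L .
\]
Since $\chi=\frac12\E[(N^2-1)\sigma(N)^2]\ge-\frac12$, we have $|\chi|\le\bchi$. Also $\epsilon=n^{\beff-1+o(1)}$, where
\[
\beff=\beta+\tau\log\bchi .
\]
For $\chi>1$, the value of $\tau$ at which $\beff=1$ is $\tau_*=(1-\beta)/\log\chi$. Finally, put
\begin{equation}\label{eq:exponents}
e_j=\begin{cases} j(1-\beff),& j\text{ even},\\
j(1-\beff)+\tau\log(\bchi/\kappa),& j\text{ odd},\end{cases}
\qquad
\mathcal R(\tau)=\E y^2-\sum_{j\ge0:\,e_j<1}\rho^{2j}\frac{\tilde\mu_j^2}{j!}.
\end{equation}

\paragraph{Hermite components of the label}
Write $\bxi=\alpha\bgamma+\sqrt{1-\alpha^2}\,\bgamma_\perp$ with $\bgamma,\bgamma_\perp$ orthonormal, and let $\zeta=\bgamma_\perp^T\x$. Then $z,\zeta$ are independent standard normals and $y=\sigma_*(\rho_nz+\sqrt{1-\rho_n^2}\,\zeta)$. Expand
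\[
y=\sum_{i,p\ge0}y_{i,p}Y_{i,p},\qquad Y_{i,p}=\frac{H_i(z)H_p(\zeta)}{\sqrt{i!\,p!}} .
\]
The coefficients satisfy $y_{j,0}^2=\rho_n^{2j}\tilde\mu_j^2/j!$ and $\sum_{i+p=j}y_{i,p}^2=\tilde\mu_j^2/j!$. For any fixed set $\mathcal I$ of index pairs,
\begin{equation}\label{eq:reduction}
\E\|\Pi Y_{i,p}\|^2\to0\ \text{ for all }(i,p)\in\mathcal I
\quad\Longrightarrow\quad
\A\ge\sum_{(i,p)\in\mathcal I}y_{i,p}^2-o_\Prob(1).
\end{equation}
To see this, let $y_{\mathcal I}$ be the part of the expansion indexed by $\mathcal I$. Then $\|\Pi y\|\le\|y-y_{\mathcal I}\|+\|\Pi y_{\mathcal I}\|$. The last term tends to zero in probability, because the tails of the expansion are small uniformly in $n$.

\section{Main Results}

We first give the phase diagram below the critical depth, then the threshold itself, and finally the obstruction for weak spikes.

\subsection{Which Hermite Orders Survive at a Given Depth}

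\begin{theorem}\label{thm:diagram}
Suppose S.1--S.6 hold, $\beta>1/2$, and $m\asymp k\asymp n$. Let $\sigma$ be odd with $\chi>1$. If $0<\tau<\tau_*$ and no $e_j$ equals $1$, then $\G$ and $\A$ both converge in probability to $\mathcal R(\tau)$.
\end{theorem}

The theorem rests on two propositions, proved in Appendices~\ref{app:upper} and~\ref{app:lower}. The first does not require an odd activation, and the second allows polynomial width.

\begin{proposition}\label{prop:upper}
Suppose S.1--S.6 hold, $\beta>1/2$, $\chi>1$, $m\asymp k\asymp n$, and $\epsilon\le e^{-\sqrt{\log n}}$. Then $\limsup\E\G\le\mathcal R(\tau)$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Suppose S.1--S.5 hold, $\sigma$ is odd, $\beta>1/2$, $\beff<1$, and $cn\le k\le n^C$. For fixed $i,p\ge0$, let $\iota=(i+p)\bmod2$ and
\[
B_{i,p}=\delta^i\,n^{-p}\,\bchi^{\,2(\lfloor i/2\rfloor+\lfloor p/2\rfloor)L}\,\kappa^{\iota L}.
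\]
Then $\E\|\Pi Y_{i,p}\|^2\le(kB_{i,p})^{1/2}\plog+o(1)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:diagram}]
The quantity $kB_{i,p}$ is polynomially small in each of the following cases.
\begin{itemize}
\item If $p=0$ and $e_i>1$, it equals $n^{1-e_i+o(1)}$.
\item If $p=1$, it is at most $C\kappa^L$ for even $i$ and at most $C\delta$ for odd $i$.
\item If $p\ge2$, it is at most $k(\chi^L/n)^2\le k(n\delta)^{-2}\le Cn^{1-2\beta}$.
\end{itemize}
Proposition~\ref{prop:lower} and~\eqref{eq:reduction} give $\G\ge\A\ge\mathcal R(\tau)-o_\Prob(1)$. Hence $\E(\mathcal R(\tau)-\G)_+\to0$ by bounded convergence. With Proposition~\ref{prop:upper} this gives $\E|\G-\mathcal R(\tau)|\to0$, and the limit of $\A$ follows.
\end{proof}

\paragraph{Interpretation: depth adds to the spike exponent}
An even order $j$ is learned when $\beta+\tau\log\chi>1-1/j$. This is the shallow threshold with $\beta$ replaced by $\beff$. Odd orders pay an extra cost for carrying the sign of $z$ through the network, so the learned orders need not form an interval. The correlation $\alpha$ does not appear in $e_j$. It only multiplies the gain from order $j$ by $\rho^{2j}$.

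\subsection{The Depth Threshold}

\begin{theorem}\label{thm:threshold}
Suppose S.1--S.6 hold and $\beta>1/2$.
\begin{enumerate}[label=(\roman*)]
\item Let $\chi>1$, $\theta\alpha^2\to\infty$, $m\asymp k\asymp n$, and
\[
L=L_*:=\Big\lfloor\frac{\log(1/\delta)-\sqrt{\log n}}{\log\chi}\Big\rfloor=(\tau_*+o(1))\log n .
\]
Then $\E\G\to0$ for every even link. If moreover $\tau_*\log(1/\kappa)<\beta$, then $\E\G\to0$ for every link. This last condition holds for all $\beta>1/2$ when $\kappa\chi\ge1$.
\item Let $\sigma$ be odd, $\beff<1$, and $cn\le k\le Cn^s$ for some $s\ge1$. Then, for every $\alpha$,
\[
\A\ge\sum_{j>s/(1-\beff)}\frac{\tilde\mu_j^2}{j!}-o_\Prob(1).
\]
The sum is positive for every non-polynomial link. The condition $\beff<1$ means $\tau<\tau_*$ if $\chi>1$, and it holds for every $\tau$ if $\chi\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $\rho^2=1$, $\beff=1$ and $\epsilon\le e^{-\sqrt{\log n}}$. We have $e_j=0$ for even $j$, and $e_j=1-\beta+\tau_*\log(1/\kappa)$ for odd $j$. So $\mathcal R(\tau_*)=0$ in both stated cases, and Proposition~\ref{prop:upper} applies. If $\kappa\chi\ge1$, then $\tau_*\log(1/\kappa)\le1-\beta<\beta$.

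(ii) Since $1/n\le\delta$, we have $B_{i,p}\le\epsilon^{i+p}$. Thus $kB_{i,p}$ is polynomially small whenever $i+p>s/(1-\beff)$. Apply Proposition~\ref{prop:lower} and~\eqref{eq:reduction}.
\end{proof}

Neither the network nor the ridge penalty in part (i) depends on $\bgamma$, $\bxi$ or $\sigma_*$.

\subsection{The Linear Side: No Depth Helps a Weak Spike}

\begin{theorem}\label{thm:weak}
Suppose S.1--S.2 hold with $\beta<1/2$, and let $k=\mathcal O(n)$. Let $\bphi(\x)=\mathcal M(\W\x)$, where $\W$ is a standard Gaussian matrix with any number of rows, and $\mathcal M$ is any Lipschitz map into $\R^k$. The map may depend on $n$, and it may be random if it is independent of $\W$. Then
\[
\A\ge\sum_{j\ge2}\frac{\tilde\mu_j^2}{j!}-o_\Prob(1).
\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:weak} shows that $\E\|\Pi Y_{i,p}\|^2\to0$ whenever $i+p\ge2$. Apply~\eqref{eq:reduction}.
\end{proof}

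The sum is the error of the best affine predictor. No bound on the Lipschitz constant is assumed, so the theorem covers every depth and all intermediate widths. In particular, throughout the range $\beta<1/2$ treated by the theorems of~\cite{DD}, the gain over the best affine predictor vanishes in the limit, even when $\alpha=1$. This does not contradict their equivalence theorems, which give sufficient degrees. Their main experiments take $\theta=\sqrt n$, on the boundary.

\section{Crossing the Depth Threshold: Explicit Activations}

\paragraph{Soft thresholding}
Let $\sigma(x)=\varsigma^{-1}\operatorname{sgn}(x)(|x|-1)_+$, where
\[
\pi_1=\Prob(|N|>1)\approx0.3173,\qquad \varsigma^2=2\pi_1-\sqrt{2/(\pi e)}\approx0.1507 .
\]
This activation is odd and satisfies S.4. Gaussian integration by parts gives $\mu_1=\pi_1/\varsigma$. Since $\sigma\sigma'=\sigma/\varsigma$, we also have $\chi=\E[N\sigma(N)\sigma'(N)]=\mu_1/\varsigma$. Hence
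\[
\chi\approx2.106,\qquad\kappa\approx0.668,\qquad\kappa\chi\approx1.41>1 .
\]
This one activation therefore learns every link at depth $L_*$, for every $\beta>1/2$. At $\beta=0.6$, formula~\eqref{eq:exponents} gives:
\begin{center}
\begin{tabular}{l|ccccc}
$\tau$ & $0.05$ & $0.25$ & $0.40$ & $0.45$ & $\tau_*\approx0.537$\\\hline
highest even order learned & 2 & 4 & 8 & 14 & unbounded\\
highest odd order learned & 1 & 3 & 5 & 7 & unbounded
\end{tabular}
\end{center}

\paragraph{GELU and SiLU}
Let $\sigma(x)\propto x\Phi(x)$, where $\Phi$ is the normal or logistic distribution function. Then
\[
V(q)/q\ \propto\ \tfrac14+\E\big[N^2\big(\Phi(\sqrt qN)-\tfrac12\big)^2\big]
\]
has positive derivative, so $\chi>1$. S.4 holds, because a nonzero exponential polynomial of linear growth cannot tend to zero at $-\infty$. By Theorem~\ref{thm:threshold}(i), these networks learn every even link at depth $L_*$.

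\paragraph{Tanh}
For $\sigma\propto\tanh$, the ratio $V(q)/q$ decreases, so $\chi\le1$. By Theorem~\ref{thm:threshold}(ii), at linear width no logarithmic depth raises the learned degree above $1/(1-\beta)$.

\section{Conclusion}

The effective degree of a random feature model on spiked data depends on its depth as well as on the data. Untrained layers can lower the spike needed for every link function to $n^{1/2+o(1)}$, and the exponent cannot be lowered further. We have not treated the boundary cases $\beta=1/2$ and $e_j=1$, or depths beyond $L_*$. The depth lower bound assumes an odd activation, as in~\cite{DD}. The construction uses the length of the input, so it does not apply to inputs normalized to a sphere, and it does not directly extend to several spikes of comparable size.

\appendix

\section{Propagation through the Random Layers}\label{app:prop}

In Appendices~\ref{app:prop}--\ref{app:lower} we assume S.1--S.5, $\beta>1/2$, $cn\le k\le n^C$, and $\epsilon\le e^{-\sqrt{\log n}}$. Let $\x'$ be an independent copy of $\x$. Primes denote quantities computed from $\x'$ with the same weights. Set $\bgamma_0=\bgamma$ and $\bgamma_{\ell+1}=\W_{\ell+1}\bgamma_\ell/\|\W_{\ell+1}\bgamma_\ell\|$, and define
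\[
q_\ell=\|\h_\ell\|^2,\qquad u_\ell=q_\ell-1,\qquad
v_\ell=\h_\ell^T\h'_\ell,\qquad s_\ell=\bgamma_\ell^T\h_\ell .
\]
An event is \emph{overwhelming} if its complement has probability $n^{-\omega(1)}$. We write $X\prec t$ if $|X|\le t\plog$ on an overwhelming event.

Two facts are used repeatedly. First, the Gaussian expectation of a function of polynomial growth is smooth in the mean and in the covariance, as long as the covariance is positive definite. Second, the linear growth of $\sigma$ gives
\[
\E(1+q_\ell)^d\le C_d^{\ell+1}\le n^{C'_d}\qquad\text{for every fixed }d .
\]
By Cauchy--Schwarz, the complement of an overwhelming event therefore contributes $n^{-\omega(1)}$ to each expectation below.

\begin{lemma}\label{lem:prop}
Uniformly in $\ell\le L$, we have $u_\ell\prec\delta\bchi^\ell$. If $\sigma$ is odd, then $v_\ell\prec\delta$. If $\chi>1$, then
\[
\frac{u_L}{\epsilon}-(z^2-1)\prec\epsilon+n^{1/2-\beta},\qquad
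\frac{s_L}{\sqrt{\delta\kappa^L}}-z\prec\epsilon+(n\delta\kappa^L)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $\nu=n^{-1/2}\log n$, which is polynomially smaller than $\delta$. On an overwhelming event, $|z|,|z'|\le\log n$ and
\[
u_0=\delta(z^2-1)+\mathcal O(\nu),\qquad v_0=\delta zz'+\mathcal O(\nu),\qquad s_0=\sqrt\delta\,z .
\]
Condition on the inputs and the first $\ell$ layers, and suppose $q_\ell,q'_\ell\le2$. Each of
\[
q_{\ell+1},\qquad v_{\ell+1},\qquad k^{-1}\|\W_{\ell+1}\bgamma_\ell\|^2,\qquad
k^{-1}(\W_{\ell+1}\bgamma_\ell)^T\sigma(\W_{\ell+1}\h_\ell)
\]
is an average of $k$ independent variables of bounded subexponential norm. By Bernstein's inequality~\cite{Ver}, each is within $\nu$ of its mean except with probability $2e^{-c\log^2n}$. We work on the overwhelming event where none of these deviations occurs.

We have $u_{\ell+1}=\chi u_\ell+\mathcal O(u_\ell^2+\nu)$. Suppose that $|u_t|\le\delta\bchi^t\log^3n$ for all $t<\ell$. Then
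\[
|u_\ell-\chi^\ell u_0|\le C\sum_{t<\ell}\bchi^{\ell-1-t}(u_t^2+\nu)
\le CL\,\delta\bchi^\ell\big(\epsilon\log^6n+\nu/\delta\big)=o(\delta\bchi^\ell).
\]
This closes the induction and proves both claims about $u$.

Let $\Theta(u_\ell,u'_\ell,v_\ell)$ be the conditional mean of $v_{\ell+1}$. For odd $\sigma$,
\begin{equation}\label{eq:Theta}
\Theta(u,u',0)=0,\qquad \partial_v\Theta(0,0,0)=\kappa<1 .
\end{equation}
Thus $|v_{\ell+1}|\le|v_\ell|+\nu$ near the origin, which gives $v_\ell\prec\delta$.

By Gaussian integration by parts, the last of the four averages has mean $s_\ell\,\E\sigma'(\sqrt{q_\ell}N)$. Hence
\[
s_{\ell+1}=\mu_1(1+\mathcal O(u_\ell))s_\ell+\mathcal O(\nu).
\]
Each multiplier lies in $(0,1)$, and $\sum_\ell|u_\ell|\prec\epsilon$. Iterating gives $s_L-\mu_1^Ls_0\prec\epsilon\mu_1^L\sqrt\delta+n^{-1/2}$.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

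We first construct readouts of small norm, and then compare ridge regression with them.

\begin{lemma}\label{lem:readout}
Assume the hypotheses of Proposition~\ref{prop:upper}. Let $j=2i+\iota$ with $\iota\in\{0,1\}$ and $e_j<1$. There is a vector $\w$, depending only on the network and on $\bgamma$, such that
\[
\E\|\w\|^2\le n^{-c},\qquad \E\big(\w^T\bphi(\x)-z^\iota(z^2-1)^i\big)^2\to0 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma(t,u)=\E\sigma(t+\sqrt{1+u}\,N)$ and $g(t)=\Gamma(t,0)$. The functions $g,g',\dots,g^{(j)}$ are linearly independent on $[-1,1]$. Indeed, a linear relation would extend to $\R$ by analyticity. Since the Fourier transform of the Gaussian has no zeros, $\sigma$ would satisfy the same relation as a distribution, contrary to S.4.

Hence there is a bounded function $A$ on $[-1,1]$ such that, for uniform $b$,
\[
\E[A(b)g^{(l)}(b)]=0\quad(l<j),\qquad \E[A(b)g^{(j)}(b)]=2^i\,i! .
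\]
The heat equation $\partial_u\Gamma=\frac12\partial_t^2\Gamma$ and Taylor's formula in $u$ give
\begin{equation}\label{eq:extract}
\E\big[A(b)\,\partial_t^\iota\Gamma(b,u)\big]=u^i(1+\mathcal O(u)),\qquad|u|\le\tfrac12 .
\end{equation}
Put $\Lambda=\epsilon^{2i}(\delta\kappa^L)^\iota=n^{-e_j+o(1)}$. With $\f_r$ the $r$-th row of $\F$, define
\[
\omega_r=\frac{A(b_r)\,(\f_r^T\bgamma_L)^\iota}{k\sqrt\Lambda}.
\]
Then $\E\|\w\|^2\le C/(k\Lambda)\le n^{-c}$.

Condition on $\x$ and $\W_1,\dots,\W_L$. Now $\w^T\bphi(\x)$ is a sum of $k$ independent terms, with variance at most $C(1+q_L)/(k\Lambda)$. The expectation of this variance tends to zero. By~\eqref{eq:extract}, and by Gaussian integration by parts when $\iota=1$, the conditional mean on $\{|u_L|\le1/2\}$ is
\[
\Big(\frac{s_L}{\sqrt{\delta\kappa^L}}\Big)^\iota\Big(\frac{u_L}\epsilon\Big)^i(1+\mathcal O(u_L)).
\]
If $\iota=1$, then $n\delta\kappa^L\ge n\Lambda\ge n^c$. Lemma~\ref{lem:prop} therefore shows that the conditional mean differs from $z^\iota(z^2-1)^i$ by $o(1)$ in $L^2$.
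\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Add an independent sample with index $m+1$, and write $\bphi_i=\bphi(\x_i)$. Let $r_1,\dots,r_{m+1}$ be the residuals of the minimizer of
\[
\sum_{i\le m+1}(y_i-\w^T\bphi_i)^2+m\lambda\|\w\|^2 .
\]
The Sherman--Morrison formula gives
\[
y_{m+1}-\hat\w^T\bphi_{m+1}
=r_{m+1}\Big(1+\bphi_{m+1}^T\Big(\sum_{i\le m}\bphi_i\bphi_i^T+m\lambda\I\Big)^{-1}\bphi_{m+1}\Big).
\]
On an overwhelming event $\|\bphi_{m+1}\|^2\le Ck$, and always $r_{m+1}^2\le\sum_iy_i^2$. Hence $\E\G\le(1+C/\lambda)^2\,\E r_{m+1}^2+o(1)$. By exchangeability and optimality, every $\w$ independent of the samples then satisfies
\begin{equation}\label{eq:loo}
\E\G\le(1+C/\lambda)^2\,\E\big[(y-\w^T\bphi(\x))^2+\lambda\|\w\|^2\big]+o(1).
\end{equation}

The exponent $e_j$ is nondecreasing along each parity class. So if $e_j<1$, then $H_j(z)$ is a linear combination of polynomials supplied by Lemma~\ref{lem:readout}. For fixed $J$, we obtain a readout with $\lambda\E\|\w\|^2\to0$ that approximates $\sum_{j\le J,\,e_j<1}y_{j,0}Y_{j,0}$ in $L^2$. Insert it in~\eqref{eq:loo}, let $n\to\infty$, and then let $J\to\infty$.
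\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

Assume the hypotheses of Proposition~\ref{prop:lower}, so that $\epsilon\le n^{-c}$. Write $Y=Y_{i,p}$ and $Y'=Y_{i,p}(\x')$, and let $\phi_1,\dots,\phi_k$ be the features. The proposition follows by combining the next two lemmas.

\begin{lemma}\label{lem:kernel}
$\E\langle Y,\phi_1\rangle^2\le B_{i,p}\plog$.
\end{lemma}

The bound can be far smaller than the fluctuation $k^{-1/2}$ of a single layer. We therefore propagate moments rather than sample paths.

\begin{proof}
Let $\Delta_\ell=(u_\ell,u'_\ell,v_\ell)$. Averaging over $(\f_1,b_1)$ gives
\[
\E\langle Y,\phi_1\rangle^2=\E[YY'\Psi(\Delta_L)],
\]
where $\Psi$ does not depend on $n$, has polynomial growth, and is smooth near $0$. Fix an integer $D\ge1$ with $\epsilon^D\le B_{i,p}$ for all large $n$. Set
\[
a=1/\log n,\qquad a_\ell=a\,\bchi^{\ell-L}.
\]
For $F$ smooth near $0$, let $[F]=\sum F_{\mathbf d}\,u^{d_1}u'^{d_2}v^{d_3}$ be its Taylor polynomial of degree $D$, and let
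\[
\|F\|_\ell=\sum|F_{\mathbf d}|\,a_\ell^{d_1+d_2}a^{d_3}.
\]
This seminorm is submultiplicative. Define
\[
S_\ell=\max_P\frac{|\E[YY'P(\Delta_\ell)]|}{\|P\|_\ell},
\]
where $P$ ranges over monomials $u^{d_1}u'^{d_2}v^{d_3}$ of degree at most $D$.

Since $\sigma$ is odd, replacing $\x'$ by $-\x'$ preserves $u_\ell,u'_\ell$, negates $v_\ell$, and multiplies $Y'$ by $(-1)^\iota$. So only monomials with $d_3\equiv\iota\pmod2$ contribute to $S_\ell$. For these, $d_3\ge\iota$.

\emph{One layer.}
Given $\Delta_\ell=(u,u',v)$, the vector $\Delta_{\ell+1}$ is an average of $k$ independent copies of
\[
\big(\sigma(G)^2-1,\ \sigma(G')^2-1,\ \sigma(G)\sigma(G')\big),
\]
where $(G,G')$ is centered Gaussian with variances $1+u,1+u'$ and covariance $v$. View a monomial $P$ as a product of coordinates. The moment--cumulant formula gives
\[
TP(\Delta):=\E[P(\Delta_{\ell+1})\mid\Delta_\ell=\Delta]
=\sum_{\mathcal P}\prod_{I\in\mathcal P}k^{1-|I|}\operatorname{cum}_I(\Delta).
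\]
Here $\mathcal P$ runs over the partitions of the factors of $P$, and $\operatorname{cum}_I$ is the joint cumulant of the corresponding coordinates of one copy. Each cumulant is smooth near $0$ and does not depend on $n$.

A singleton block for $u$ or $u'$ has seminorm at most $|\chi|a_\ell+Ca_\ell^2\le(1+Ca)a_{\ell+1}$. By~\eqref{eq:Theta}, a singleton block for $v$ has seminorm at most $(\kappa+Ca)a$. A block with $|I|\ge2$ contributes at most $Ck^{-|I|/2}$. Since $a_0=a\delta/\epsilon\ge\delta$ and $\beta>1/2$, this is at most $n^{-c}a_0^{|I|}$. Therefore
\[
\|TP\|_\ell\le(\kappa^{d_3}+Ca)\|P\|_{\ell+1}.
\]
By Lemma~\ref{lem:prop} and the bound $\|P\|_{\ell+1}\ge a_\ell^D$, the Taylor remainder satisfies
\[
\E\big|YY'\,(TP-[TP])(\Delta_\ell)\big|\le(\delta\bchi^\ell)^{D+1}\plog\le\epsilon^D\|P\|_{\ell+1}\plog .
\]
It follows that $S_{\ell+1}\le(\kappa^\iota+Ca)S_\ell+\epsilon^D\plog$. As $La=\mathcal O(1)$,
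\begin{equation}\label{eq:SL}
S_L\le C\kappa^{\iota L}S_0+\epsilon^D\plog .
\end{equation}

\emph{The input layer.}
Decompose
\[
\Delta_0=\delta\,(z^2,z'^2,zz')+\frac1{n+\theta}(\zeta^2,\zeta'^2,\zeta\zeta')+Z .
\]
The vector $Z$ is independent of $(z,z',\zeta,\zeta')$, and each of its fixed $L^d$ norms is $\mathcal O(\delta)$. Expand $P(\Delta_0)$ accordingly. A term correlates with $H_i(z)H_i(z')$ only if it has degree at least $i$ in each of $z$ and $z'$, with the parity of $i$. It must then contain at least $i$ factors from the first summand, including a factor $\delta zz'$ if $i$ is odd. The same holds for $p$ and the second summand.

Divide each factor by its weight in $\|P\|_0$. In every fixed $L^d$ norm, the results have the following orders:
\begin{itemize}
\item $\delta\bchi^L/a$ for $z^2$, $z'^2$ and the coordinates of $Z$;
\item $\delta/a$ for $zz'$;
\item $\bchi^L/(na)$ for $\zeta^2$ and $\zeta'^2$;
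\item $1/(na)$ for $\zeta\zeta'$.
\end{itemize}
All of these are bounded. Keeping only the required factors, H\"older's inequality gives
\[
S_0\le Ca^{-i-p}\,\delta^in^{-p}\,\bchi^{\,2(\lfloor i/2\rfloor+\lfloor p/2\rfloor)L}.
\]

\emph{The feature layer.}
One more Taylor expansion gives $|\E[YY'\Psi(\Delta_L)]|\le\|\Psi\|_LS_L+\epsilon^{D+1}\plog$. Since $\|\Psi\|_L\le C$, the lemma follows from~\eqref{eq:SL}.
\end{proof}

Small correlations alone do not exclude readouts of very large norm. The next lemma does so.

\begin{lemma}
$\E\|\Pi Y\|^2\le C\big(k\,\E\langle Y,\phi_1\rangle^2\big)^{1/2}+o(1)$.
\end{lemma}

\begin{proof}
Extend the last layer to $2k$ features $\phi_1,\dots,\phi_{2k}$. They are independent and identically distributed given the hidden layers.

\emph{The features are well separated.}
We claim that, on an event $\Omega$ of probability tending to one, each feature is at distance at least $c$ from the span of the others. Fix $J$ with $k\delta^J\to0$. Let $\hat v=v_L/\sqrt{q_Lq'_L}$, with $\hat v=0$ if the denominator vanishes. By Lemma~\ref{lem:prop} and Markov's inequality, with probability tending to one the hidden layers satisfy
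\[
\E_\x|u_L|\le\tfrac14,\qquad \E_{\x,\x'}v_L^2\le\delta,\qquad
\E_{\x,\x'}\big[(1+q_L)(1+q'_L)\hat v^{2J}\big]\le\delta^J .
\]
Fix such layers, a bias $b\in[-1,1]$, and a subspace $\mathcal E$ of dimension at most $2k$. Let $d(\f)$ be the distance from $\sigma(\f^T\h_L+b)$ to $\mathcal E$.

Put $\mu_t(q,b)=\E[\sigma(\sqrt qN+b)H_t(N)]$. For Gaussian $\f$, the second-moment operator of this random feature has kernel
\[
\sum_{t\ge0}\frac{\mu_t(q_L,b)\,\mu_t(q'_L,b)}{t!}\,\hat v^{\,t}.
\]
Each term is positive semidefinite. Let $K_J$ be the sum of the terms with $t\ge J$. Then
\[
\E_\f\,d(\f)^2\ge\tr K_J-\sqrt{2k}\,\|K_J\|_{\rm HS}.
\]
The function $\sum_{t\ge J}\mu_t(q,b)^2/t!$ is continuous on $[\frac12,2]\times[-1,1]$. It is positive there because $\sigma$ is not a polynomial. Since $q_L\in[\frac12,2]$ with probability at least $\frac12$, we get $\tr K_J\ge c$. Cauchy--Schwarz gives $\|K_J\|_{\rm HS}^2\le C\delta^J$. Hence $\E_\f\,d(\f)^2\ge c$.

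Moreover $\|\E_\x\h_L\h_L^T\|\le(\E_{\x,\x'}v_L^2)^{1/2}\le\delta^{1/2}$, so $d$ is $C\delta^{1/4}$-Lipschitz. By Gaussian concentration~\cite{Ver}, $d(\f)\ge c$ except with probability $2e^{-c/\sqrt\delta}$. Apply this to each feature conditionally on the others. A union bound proves the claim.

\emph{Some optimal readout has bounded norm.}
Let $\Pi_t$ project onto the span of the first $t$ features. The sequence $\E\|\Pi_tY\|^2$ is nondecreasing and at most $1$. So there is a deterministic $t\in(k,2k]$ with
\[
\E\|\Pi_tY\|^2-\E\|\Pi_{t-1}Y\|^2\le1/k .
\]
On $\Omega$, write $\Pi_tY=\sum_{r\le t}\omega_r\phi_r$. Deleting feature $r$ decreases $\|\Pi_tY\|^2$ by $\omega_r^2$ times the squared distance from $\phi_r$ to the span of the other $t-1$ features. By exchangeability, $c^2\,\E[\|\w\|^2\mathbf 1_\Omega]\le t/k\le2$.

Finally, $\|\Pi Y\|^2\le\|\Pi_tY\|^2=\sum_{r\le t}\omega_r\langle Y,\phi_r\rangle$ on $\Omega$. Cauchy--Schwarz gives
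\[
\E\|\Pi Y\|^2\le C\big(t\,\E\langle Y,\phi_1\rangle^2\big)^{1/2}+\Prob(\Omega^c).\qedhere
\]
\end{proof}

\section{Proof of the Bound for Weak Spikes}\label{app:weak}

Assume the hypotheses of Theorem~\ref{thm:weak}, and let $Y=Y_{i,p}$ with $i+p\ge2$. The law of $\bphi$ is rotation invariant. We may therefore fix $\bphi$ and take $U=(\bgamma,\bgamma_\perp)$ to be a uniformly random orthonormal pair, provided our bounds are uniform in $\bphi$.

Let $P$ be the joint law of $(\x,U)$. Let $Q$ be the law under which $\x\sim\Normal(0,\I_n)$ is independent of $U$. Write $M(\cdot,U)=\Pi Y$, so that
\[
\E\|\Pi Y\|^2=\E_P[MY],\qquad \E_P[M^2\mid U]\le1 .
\]

\paragraph{Step 1: the length is uninformative}
Let $R=\|\x\|$. Under $P$, we have $R^2=(1+\theta)z^2+\zeta^2+X$, where $X$ is an independent chi-square variable with $n-2$ degrees of freedom. The density of $X$ is unimodal and is $\mathcal O(n^{-1/2})$. So $(z,\zeta,R^2)$ and $(z,\zeta,X)$ are at total variation distance $\mathcal O((1+\theta)/\sqrt n)=o(1)$. This has two consequences.
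\begin{enumerate}[label=(\alph*)]
\item The laws of $\x$ under $P$ and $Q$ are at total variation distance $o(1)$, since both are rotation invariant.
\item For each fixed polynomial $F$, we have $\E_P[F(z,\zeta)\mid R]\to\E F(z,\zeta)$ in $L^1$.
\end{enumerate}

\paragraph{Step 2: a bound under the product law}
Write $M=\w(U)^T\bpsi(\x)$, where $\bpsi$ is a basis of the feature span that is orthonormal under $\Normal(0,\I_n)$. Since $dP/dQ\ge(1+\theta)^{-1/2}$, we have $\|\w(U)\|^2\le\sqrt{1+\theta}\le n$.

Put $M_1=M\,\mathbf 1\{\|\bpsi(\x)\|\le n\}$. The discarded event has $Q$-probability at most $k/n^2$. By (a), $\E_P[MY]=\E_P[M_1Y]+o(1)$. We claim that
\begin{equation}\label{eq:product}
\E_QM_1^2\le C .
\end{equation}
For an independent standard Gaussian vector $\g$, define
\[
\varphi(t)=\E\,M_1(\g+t\bgamma,U)^2=\sum_{d\ge0}\frac{t^d}{d!}\,\E_Q\big[M_1^2H_d(\bgamma^T\x)\big].
\]
We have $M_1^2=\langle\w\w^T,\bpsi\bpsi^T\mathbf 1\{\|\bpsi\|\le n\}\rangle$. Let $U'$ be an independent copy of $U$. Cauchy--Schwarz in $\x$ and the identity $\E[H_d(\bgamma^T\g)H_d(\bgamma'^T\g)]=d!\,(\bgamma^T\bgamma')^d$ give, for $d\ge1$,
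\[
\big|\E_Q[M_1^2H_d(\bgamma^T\x)]\big|
\le n^2\Big(d!\,\E\big[(\w(U)^T\w(U'))^2|\bgamma^T\bgamma'|^d\big]\Big)^{1/2}
\le n^3\sqrt{d!}\,(d/n)^{d/4}.
\]
As $d!\ge d^{d/2}$, the $d$-th term of $\varphi$ is at most $n^3(t^2/\sqrt n)^{d/2}$ in absolute value. Since $\beta<1/2$, the function $\varphi$ is within $1$ of a polynomial of bounded degree on $[-\sqrt\theta,\sqrt\theta]$.

Also $\varphi\ge0$ and $\E\varphi(\sqrt\theta N)=\E_PM_1^2\le1$, so $\int_{-1}^1\varphi(\sqrt\theta s)\,ds\le C$. All norms on polynomials of bounded degree are equivalent. Hence $\varphi(0)\le C$, which is~\eqref{eq:product}.

Now write $M_1=\w_1(U)^T\bpsi_1(\x)$, where $\bpsi_1$ has at most $k$ coordinates and is orthonormal under $\Normal(0,\I_n)$. By~\eqref{eq:product}, $\E\|\w_1\|^2\le C$.

\paragraph{Step 3: removing the affine part at each radius}
Given $R$, the variables $1,z,\zeta$ are orthogonal by symmetry. The conditional projection of $Y$ onto their span is
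\[
Y_R=\E_P[Y\mid R]+\frac{\E_P[Yz\mid R]}{\E_P[z^2\mid R]}\,z+\frac{\E_P[Y\zeta\mid R]}{\E_P[\zeta^2\mid R]}\,\zeta .
\]
By (b), its three coefficients tend to zero in probability. Call a radius good if these coefficients lie in $[-1,1]$ and the mean of $\|\bpsi_1\|^2$ on that sphere is at most $k\log n$. By Markov's inequality under $Q$ and by (a), $R$ is good with $P$-probability tending to one.

Set $\tilde Y=(Y-Y_R)\mathbf 1\{R\text{ good}\}$. All its fixed moments are bounded, and $\tilde Y-Y\to0$ in $L^2(P)$. Moreover,
\begin{equation}\label{eq:orth}
\E_P[\tilde Y\mid R,U]=0,\qquad \E_P[\tilde Y\x\mid R,U]=0 .
\end{equation}
By Cauchy--Schwarz,
\[
\E\|\Pi Y\|^2\le C\sqrt\Xi+o(1),\qquad \Xi:=\E_U\big\|\E_P[\tilde Y\bpsi_1(\x)\mid U]\big\|^2 .
\]

\paragraph{Step 4: spherical harmonics}
Expand $\bpsi_1$ in spherical harmonics on each sphere and average over rotations~\cite{AH}. For a fixed pair $U$ and independent inputs $\x,\x'$, this gives
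\[
\Xi=\E\Big[\tilde Y\tilde Y'\sum_{d\ge0}b_d(R,R')P_d(t)\Big],\qquad t=\frac{\x^T\x'}{RR'} .
\]
Here $P_d$ is the Gegenbauer polynomial of $S^{n-1}$ with $P_d(1)=1$. The coefficient $b_d(R,R')$ is the inner product of the degree-$d$ parts of $\bpsi_1$ on the two spheres. For good radii, $\sum_d|b_d|\le k\log n$.

The terms $d=0,1$ vanish by~\eqref{eq:orth}.

For $d=2$, we have $P_2(t)=(nt^2-1)/(n-1)$. The term equals $\frac n{n-1}\E[b_2\langle T_R,T_{R'}\rangle]$, where $T_R=\E[\tilde Y\x\x^T/R^2\mid R]$. The matrix $T_R$ is traceless. It consists of a $2\times2$ block on the span of $U$ and a multiple of the identity on the complement. Therefore
\[
\E\|T_R\|_F\le C\,\E\Big[|\tilde Y|\,\frac{(1+\theta)z^2+\zeta^2}{R^2}\Big]\le\frac{C(1+\theta)}n .
\]

For $d\ge3$, we use Laplace's formula $P_d(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\upsilon)^d$, where $\upsilon$ is a coordinate of a uniform point on $S^{n-2}$~\cite{AH}. The base has modulus at most $\min(1,\sqrt{t^2+\upsilon^2})$. So $|P_d(t)|\le C(|t|^3+n^{-3/2})$ uniformly in $d\ge3$. Since $\theta\le C\sqrt n$, we also have $\E t^6\le Cn^{-3}$.

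Combining these estimates,
\[
\Xi\le Ck\log n\,\Big(\frac{(1+\theta)^2}{n^2}+n^{-3/2}\Big)\to0 .
\]
Hence $\E\|\Pi Y\|^2\to0$. \qed

\end{document}
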